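\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\def\qed{\hfill $\Box$}

\begin{document}
\title{A One-Step Proof of the Writing Capacity Bound for Dense Bidirectional Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The writing capacity $C(G)$ of a state transition graph $G$ is the largest domatic number of a subgraph of $G$. Wadayama, Izumi and Ono proved that $C(G)=\Omega(n/\ln n)$ for bidirectional graphs with $n$ nodes and $\alpha n^2$ edges, where $\alpha>0$ is fixed. The known proofs have two steps: they extract a subgraph of large minimum degree, and then color it at random. This paper proves the theorem by a single union bound over the orders in which the nodes can be deleted. The proof needs neither a minimum degree lemma nor the Lov\'asz local lemma. A refinement, again for bidirectional graphs and without either lemma, replaces $\ln n$ by the logarithm of the maximum degree.
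\end{abstract}

\section{Introduction}

In memories such as flash memory, one write operation can reach only some of the states of the device. If every message is to be writable at any time, the states that represent a given message must dominate all the states in use. En Gad et al.~\cite{EnGad} studied partitions into dominating sets in connection with rank modulation. Wadayama, Izumi and Ono~\cite{WIO} formulated the problem for a general state transition graph $G$, and called the largest possible number of messages the {\em writing capacity} $C(G)$. Their main theorem states that $C(G)=\Omega(n/\ln n)$ for dense bidirectional graphs with $n$ nodes.

The standard lower bounds for partitions into dominating sets depend on the minimum degree $\delta$. Feige et al.~\cite{FHKS} obtained $(1-o(1))(\delta+1)/\ln n$ sets from a plain random coloring (see also \cite[Sec.~2.3]{Feige}). With the {\em Lov\'asz local lemma} (LLL), they replaced $n$ by the maximum degree.

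A dense graph may have small minimum degree, so the proof in \cite{WIO} takes two steps. A pruning lemma \cite{Diestel} supplies a subgraph of large minimum degree, and LLL colors that subgraph. The later paper \cite{WI} follows the same route. The simplest earlier proof known to us is obtained by substituting the plain random coloring for LLL, and it still has both steps.

The aim of this paper is to remove the pruning lemma as well. We color the graph at random, delete a node that misses a color, and repeat with fresh colors. If there are more than $C(G)$ colors, this always exhausts the graph. However, a prescribed run has probability exponentially small in the total number of edges, and there are only $e^{O(n\ln n)}$ runs. Comparing these two quantities proves the theorem.

The idea of redrawing random values after a failure and taking a union bound over records of failures comes from Moser and Tardos~\cite{MT}. What we add is the deletion of the failing node, which makes every adjacent pair contribute exactly once to every run.

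\section{Preliminaries}

\subsection{Notation}

Let $G=(V,E)$ be a directed graph with $n\ge 1$ nodes. It is {\em bidirectional} if $(u,v)\in E$ implies $(v,u)\in E$. In that case we call $u$ and $v$ {\em neighbors}, and the unordered pair $\{u,v\}$ a {\em link}. There are $m=|E|/2$ links. The largest number of neighbors of a node is denoted by $\Delta$, and $[a,b]$ stands for $\{a,a+1,\ldots,b\}$.

Graphs have no loops. Removing loops leaves the capacity unchanged and lowers $|E|$ by at most $n$, so this convention does not affect the asymptotic statements.

\subsection{Writing capacity}

Let the nodes of a subgraph $\tilde G\subseteq G$ be colored from $[1,\ell]$. A node $v$ {\em misses} the color $a$ if neither $v$ nor any neighbor of $v$ in $\tilde G$ has color $a$. The coloring is {\em valid} if no node of $\tilde G$ misses a color.

\begin{definition}[Writing capacity \cite{WIO}]
$C(G)$ is the largest $\ell$ for which some non-empty subgraph of $G$ has a valid coloring with $\ell$ colors.
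\end{definition}

In coding terms, the decoder reads the color of the current state, and the encoder stays at or moves to a state of the requested color. A node and its neighbors carry at most $\Delta+1$ colors, so
\begin{equation}\label{trivial}
1\le C(G)\le \Delta+1\le n .
\end{equation}

\section{Main contributions}

Our main contribution is the proof of the following explicit form of \cite[Theorem~2]{WIO}.

\begin{theorem}[Dense graphs]\label{dense}
Every bidirectional graph $G=(V,E)$ with $n$ nodes satisfies
\begin{equation}\label{main}
C(G)\ge\left\lfloor\frac{|E|}{4n\ln(n+1)}\right\rfloor .
\end{equation}
In particular, if $\alpha>0$ is fixed and $G_n$ is a bidirectional graph with $n$ nodes and $\alpha n^2$ edges, then $C(G_n)=\Omega(n/\ln n)$.
\end{theorem}

The next two statements are supplements, and neither is used for Theorem~\ref{dense}. The first shows that our method also gives the dependence on $\Delta$ that LLL provides in \cite{WIO}. The second is \cite[Theorem~3]{WIO}, which is derived there from Tur\'an's theorem.

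\begin{theorem}[Maximum degree version]\label{local}
Every bidirectional graph $G=(V,E)$ with $n$ nodes and $\Delta\ge1$ satisfies
\begin{equation}\label{localbound}
C(G)\ge\left\lfloor\frac{1+|E|/(2n)}{\ln(6\Delta^3)}\right\rfloor .
\end{equation}
\end{theorem}

\begin{theorem}[Extremely dense graphs]\label{extreme}
If $G_n$ is a bidirectional graph with $n$ nodes and $n^2-O(n)$ edges, then $C(G_n)=\Theta(n)$.
\end{theorem}

\section{Bounds on writing capacity}

\subsection{Proof of Theorem \ref{dense}}\label{mainproof}

Let $\ell=C(G)+1\le n+1$, and draw $n$ independent uniformly random colorings $c_1,\ldots,c_n:V\to[1,\ell]$. Delete the nodes one at a time as follows. In round $t$, the coloring $c_t$ is not valid on the remaining graph, because $\ell>C(G)$. Hence some remaining node $v_t$ misses some color $a_t$ there. Record $(v_t,a_t)$ and delete $v_t$.

There are at most $(n\ell)^n$ possible records $(v_1,a_1),\ldots,(v_n,a_n)$. Fix one in advance. It can occur only if
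\[
c_t(v_s)\ne a_t\quad\mbox{for every link $\{v_t,v_s\}$ with $t<s$}.
\]
These are $m$ conditions on $m$ distinct independent variables, so they all hold with probability $(1-1/\ell)^m\le e^{-m/\ell}$. Since some record always occurs, the union bound gives
\[
1\le (n\ell)^n e^{-m/\ell}<(n+1)^{2n}e^{-m/\ell}.
\]
Thus $C(G)+1=\ell>m/(2n\ln(n+1))$, which is (\ref{main}). \qed

\subsection{Comparison with the two-step proof}

The two-step proof first shows that removing nodes of low degree preserves the edge density, and so leaves a non-empty subgraph with minimum degree $\delta\ge m/n$. It then bounds the failure probability of a random coloring of this subgraph by $n\ell e^{-\delta/\ell}$, and chooses $\ell$ to make this less than one.

That proof is already short, and our saving is the whole of its first step. The argument above uses only the tools of the second step. It examines no degree, sets no threshold and maintains no density invariant. The one fact about graphs that it needs is that, in any order of the nodes, each link has exactly one earlier end.

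Bidirectionality ensures that the earlier end has an edge to the later one. This assumption cannot be dropped: a transitive tournament has $n(n-1)/2$ edges but capacity one, since each of its non-empty subgraphs has a node with no outgoing edge.

For $|E|=\alpha n^2$, the bound (\ref{main}) is asymptotic to $\alpha n/(4\ln n)$. The two-step proof just described gives the same value, and the proof in \cite{WIO} gives $\alpha n/(6\ln n)$. Combining pruning with the sharper estimate of \cite{FHKS} gives $\alpha n/(2\ln n)$; we have not optimized the constant.

\subsection{Lower bound based on maximum degree}

To prove Theorem~\ref{local}, we recolor only the neighbors of the deleted node, so that many records give rise to the same event. The array $X$ below is a version of the resampling table of \cite{MT}. Keeping only the relative order of nearby failures is the idea behind witness DAGs \cite{HH}. These relative orders are counted by the known observation that an acyclic orientation is determined by its in-degrees (see, e.g., \cite{Manber}), whose proof is included.

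(Proof of Theorem~\ref{local})
Let $\ell=C(G)+1$. By (\ref{trivial}), $\ell\le\Delta+2\le3\Delta$. Draw independent uniform colors $X(u,j)\in[1,\ell]$ for $u\in V$ and $j\in[0,\Delta]$. Delete nodes as in Subsection~\ref{mainproof}, except that in each round a remaining node $u$ with $j$ remaining neighbors has the color $X(u,j)$. A record consists of the deletion order and the color $a(v)$ missed by each node $v$.

Fix a record. Consider the $n+m$ pairs $(u,v)$ in which $u$ is either $v$ itself or a later neighbor of $v$. Let $j(u,v)$ be the number of neighbors of $u$ that do not come before $v$. The record can occur only if
\begin{equation}\label{event}
X(u,j(u,v))\ne a(v)\quad\mbox{for all these pairs $(u,v)$}.
\end{equation}
The variables in (\ref{event}) are distinct. Indeed, let $(u,v)$ and $(u,v')$ be two of the pairs, with $v$ before $v'$. Then $v$ comes before $u$, so $v$ is a neighbor of $u$. It is counted in $j(u,v)$ but not in $j(u,v')$, and hence $j(u,v)>j(u,v')$. The event (\ref{event}) therefore has probability $(1-1/\ell)^{n+m}<e^{-(n+m)/\ell}$.

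We next count these events. Call two distinct nodes {\em close} if their distance in $G$ is at most two. The event (\ref{event}) depends only on the map $a$ and on the relative order of each close pair. Let $r(v)\in[0,\Delta^2]$ be the number of nodes that are close to $v$ and come before $v$.

The map $r$ determines the relative order of each close pair. To see this, suppose that two orders disagree on some close pairs. Among the nodes of those pairs, let $v$ be the earliest in the first order. Every disagreement at $v$ involves a node that comes after $v$ in the first order and before $v$ in the second. So $r(v)$ is strictly larger in the second order.

It follows that there are at most $((\Delta^2+1)\ell)^n\le(6\Delta^3)^n$ different events (\ref{event}). One of them always occurs, so
\[
1<(6\Delta^3)^n e^{-(n+m)/\ell}.
\]
Thus $\ell>(1+m/n)/\ln(6\Delta^3)$, which is (\ref{localbound}). \qed

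The corresponding estimate in \cite[Eq.~(21)]{WIO} has numerator $1+\max\{\delta,|E|/(2n)\}$ and denominator $1+\ln(6\Delta^3)$. Theorem~\ref{local} slightly improves its average degree term, which is the term used for dense graphs. Since $|E|/n\ge\delta$, it also gives the minimum degree term up to a factor of two. We do not reprove the auxiliary minimum degree bound for general directed graphs \cite[Lemma~2]{WIO}.

\subsection{Lower bound for extremely dense graphs}

The following argument applies the grouping idea behind Zelinka's bound on the domatic number \cite{Zelinka} to the nodes of high degree.

(Proof of Theorem~\ref{extreme})
Choose an integer $K\ge1$ such that $G_n$ has at least $n^2-Kn$ edges for all large $n$, and let $n\ge 4K$ be large. Counting each node as a non-neighbor of itself, the average number of non-neighbors is at most $K$. Hence at least $n/2$ nodes have fewer than $2K$ non-neighbors.

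From these nodes form $\lfloor n/(4K)\rfloor$ disjoint groups of size $2K$, and give each group its own color. Every chosen node has a neighbor in every group, so the coloring is valid on the subgraph induced by the chosen nodes. Together with (\ref{trivial}), this gives $\lfloor n/(4K)\rfloor\le C(G_n)\le n$. \qed

\begin{thebibliography}{10}

\bibitem{EnGad}
E.~En Gad, A.~Jiang, and J.~Bruck, ``Compressed encoding for rank modulation,'' Proc. IEEE International Symposium on Information Theory, 2011.

\bibitem{WIO}
T.~Wadayama, T.~Izumi, and H.~Ono, ``Subgraph domatic problem and writing capacity of memory devices with restricted state transitions,'' Proc. IEEE International Symposium on Information Theory, pp.~1307--1311, 2015. Numbering follows arXiv:1501.04402.

\bibitem{FHKS}
U.~Feige, M.~M. Halld\'orsson, G.~Kortsarz, and A.~Srinivasan, ``Approximating the domatic number,'' SIAM J. Comput., vol.~32, pp.~172--195, 2002.

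\bibitem{Feige}
U.~Feige, ``Approximation thresholds for combinatorial optimization problems,'' arXiv:cs/0304039, 2003.

\bibitem{Diestel}
R.~Diestel, {\em Graph Theory}, Springer-Verlag, 2006.

\bibitem{WI}
T.~Wadayama and T.~Izumi, ``Bounds on asymptotic rate of capacitive crosstalk avoidance codes for on-chip buses,'' arXiv:1601.06880, 2016.

\bibitem{MT}
R.~A. Moser and G.~Tardos, ``A constructive proof of the general Lov\'asz local lemma,'' J. ACM, vol.~57, no.~2, 2010.

\bibitem{HH}
B.~Haeupler and D.~G. Harris, ``Parallel algorithms and concentration bounds for the Lov\'asz local lemma via witness DAGs,'' arXiv:1509.06430, 2015.

\bibitem{Manber}
U.~Manber and M.~Tompa, ``The effect of number of Hamiltonian paths on the complexity of a vertex-coloring problem,'' SIAM J. Comput., vol.~13, pp.~109--115, 1984.

\bibitem{Zelinka}
B.~Zelinka, ``Domatic number and degrees of vertices of a graph,'' Math. Slovaca, vol.~33, no.~2, pp.~145--147, 1983.

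\end{thebibliography}
\end{document}
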